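# Two adaptive tries reach distant modes in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive multiple-try Metropolis (aMTM) algorithm of Fontaine and Bédard (2022) was designed for multimodal targets, but its theory gives only ergodicity, with the covariances confined to a compact set. We show that the unconstrained algorithm can be exponentially faster than either of its two ingredients. With two antithetic or common random variable candidates, one covariance stays at the scale of a single mode while the other diverges at an explicit rate. Consider strongly log-concave modes in $\mathbb R^d$ at distances of order $D$, step sizes $n^{-a}$, and suitable initial values that do not depend on $D$. The chain then reaches its target after $(t_*+o(1))(D/\sqrt{\log D})^{d/(1-a)}$ iterations. We determine $t_*$ and the total variation profile on this time scale. Without adaptation, or without the second try, leaving the first mode takes $e^{cD^2}$ iterations.

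**Note.** "The supplement" means the supplement to Fontaine and Bédard (2022). We use two of its results. Its Proposition 3.1 gives detailed balance for MTM transitions. Its Proposition 3.5 states that centred Gaussian laws are Lipschitz in total variation over compact sets of covariances.

## 1. The aMTM algorithm on multimodal targets

### 1.1. Earlier work

The multiple-try Metropolis (MTM) algorithm of Liu, Liang and Wong (2000) selects one of $K$ candidates at each iteration. The candidates may be correlated (Craiu and Lemieux, 2007; Bédard, Douc and Moulines, 2012). Fontaine and Bédard (2022) give each candidate its own covariance and adapt only the one selected. Their evidence that this helps on multimodal targets is numerical.

Existing theory suggests little gain. Pozza and Zanella (2024) show that $K$ tries improve the spectral gap of a fixed transition by at most a factor $K$; see also Caprio, Power and Wang (2025). Schmidler and Woodard (2010) prove slow mixing for several adaptive samplers. Tuning by acceptance rate is considered especially risky, as it fits the proposal to the mode already found (Robert and Marin, 2010).

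The closest positive results concern samplers with a built-in escape device. Guan and Krone (2007) obtain polynomial mixing between log-concave modes by adding a heavy-tailed proposal. Fort et al. (2014) compute the exit time of the Wang–Landau algorithm, which reweights the target, in a three-state model. The exponent $1/(1-a)$ appears there too. Pompe, Holmes and Łatuszyński (2020) locate the modes by a separate optimization.

The aMTM algorithm below has Gaussian proposals, a fixed target and ordinary acceptance-rate tuning. We show that it creates its own long-range proposal. To our knowledge, this is the first mixing time result for an adaptive multiple-try sampler.

### 1.2. Sampling scheme and update

We take $K=2$, weights proportional to the target $\pi$, and the robust adaptive Metropolis (RAM) update of Vihola (2012). Fix $\alpha_*\in(0,1)$ and $a\in(0,1)$, and let $\gamma_n=n^{-a}$. Let $S(\Sigma)$ be the Cholesky factor of $\Sigma$; the symmetric square root may be used instead throughout. From $(X_n,A_n,B_n)=(x,A,B)$, an iteration proceeds as follows.

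1. Draw $Z\sim\mathcal N_d(0,I_d)$ and set $z_1=\pm S(A)Z$ and $z_2=S(B)Z$. The sign is fixed: plus gives common random variable candidates, and minus gives extremely antithetic ones.
2. Select $k_n=k\in\{1,2\}$ with probability proportional to $\pi(x+z_k)$. Let $j$ be the other index.
3. Move to $x+z_k$ with probability
$$\alpha_n=1\wedge\frac{\pi(x+z_1)+\pi(x+z_2)}{\pi(x)+\pi(x+z_k-z_j)}.\tag{1.1}$$
4. Add $\gamma_n(\alpha_n-\alpha_*)z_kz_k^\top/|Z|^2$ to the covariance of candidate $k$.

The shadow point $x+z_k-z_j$ follows the conditional law of Section 3.1 of the supplement, in which the reverse move uses the noise $-Z$. This fixes the sign of $z_*$ in its Table S1. Step 4 is normalized as in Vihola (2012). It changes a covariance by a factor between $1-\alpha_*\gamma_n$ and $1+\gamma_n$ in the Loewner order $\preceq$.

**The mechanism** Suppose that $B$ is much wider than both $A$ and the current mode. The second candidate is then competitive only when $Z$ is very small. In that event $z_1$ is negligible, so (1.1) is close to $1$. The wide proposal is thus rarely selected, but almost always accepted when selected, and the update widens it further.

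### 1.3. Targets and limiting dynamics

Fix distinct points $\mu_1=0,\mu_2,\dots,\mu_m$ of $\mathbb R^d$ and positive weights $p_i$ summing to $1$. Let $f_i=e^{-U_i}$ be probability densities with $U_i\in C^2$, $\nabla U_i(0)=0$ and $\Lambda^{-1}I_d\preceq\nabla^2U_i\preceq\Lambda I_d$. The target is
$$\pi(x)=\sum_{i=1}^m p_if_i(x-D\mu_i),\qquad D\to\infty .$$
For a nonempty set $\mathcal C$ of modes, let $p(\cdot\mid\mathcal C)$ be $p$ conditioned on $\mathcal C$, and let $\pi_{\mathcal C}$ be the mixture with these weights. The label $J_n$ is the index of the centre $D\mu_i$ nearest to $X_n$.

Write $\varphi_B$ for the $\mathcal N_d(0,B)$ density, $v(B)=(\det B)^{1/2}$ and $\hat B=v(B)^{-2/d}B$. With $\kappa=(1-\alpha_*)\varphi_{I_d}(0)$, define
$$\bar w_i(\xi,z)=\frac{f_i(\xi+z)}{f_i(\xi)+f_i(\xi+z)},\qquad b_i(z)=\int f_i(\xi)\bar w_i(\xi,z)\,d\xi,\qquad \beta_i=\frac\kappa2\int b_i,$$
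$$F_i(B)=\frac{\kappa}{v(B)}\int b_i(z)\frac{zz^\top}{z^\top B^{-1}z}\,dz .$$
By Lemma 3.6 below, there is a unique positive definite $\Omega$ of determinant $1$ such that $F_1(\Omega)$ is proportional to $\Omega$. It is the shape matrix of $b_1$ in the sense of Tyler (1987).

**Clusters** Put $\mu_{ij}=\mu_j-\mu_i$, $q_{ij}(\Theta)=\mu_{ij}^\top\Theta^{-1}\mu_{ij}$ and $q_*=2ad/(1-a)$. Join modes $i$ and $j$ when $q_{ij}(\Theta)\le q_*$, and let $\mathcal C(\Theta)$ be the connected component of mode $1$.

**The limiting equation** For small $t>0$, set
$$\Theta(t)=\Big(\frac{\beta_1t^{1-a}}{1-a}\Big)^{2/d}\Omega .\tag{1.2}$$
This solves
$$\Theta'(t)=t^{-a}\sum_i p\big(i\mid\mathcal C(\Theta(t))\big)F_i(\Theta(t))\tag{1.3}$$
as long as the cluster is $\{1\}$, and we continue it by (1.3).

Each $F_i$ is smooth with positive definite values. Along any solution, every $q_{ij}$ with $i\ne j$ therefore decreases strictly, and $\mathcal C(t):=\mathcal C(\Theta(t))$ increases. The continuation is thus unique and consists of finitely many smooth pieces. By Lemma 3.6, its shape stays bounded and $v(\Theta(t))\asymp t^{1-a}$. Hence it exists for all $t$, and
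$$t_*=\inf\{t:\mathcal C(t)=\{1,\dots,m\}\}<\infty .$$

## 2. Main results

The relevant scales of length and time are
$$s=\frac{D}{\sqrt{\log D}},\qquad N=s^{d/(1-a)} .$$
The algorithm starts at a time $n_0$. Its initial values are *$M$-admissible* if
$$|X_{n_0}|\le M,\qquad M^{-1}I_d\preceq A_{n_0},\,\hat B_{n_0}\preceq MI_d,\qquad v(B_{n_0})\ge n_0^{1-a}.$$
Both $n_0$ and the initial values are fixed as $D\to\infty$, so they carry no information about the other modes. The proofs are uniform over admissible values for which $v(B_{n_0})$ is bounded.

**Theorem 2.1.** *Let $m\ge2$, $M\ge1$ and $\delta>0$. There is $n_*$ such that the following holds for every $n_0\ge n_*$, all $M$-admissible initial values, and every $t>0$ at which $\mathcal C(\cdot)$ does not jump.*

*(i) We have*
$$\limsup_{D\to\infty}\big\|\mathrm{Law}(X_{\lfloor tN\rfloor})-\pi_{\mathcal C(t)}\big\|_{\mathrm{TV}}\le\delta .$$

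*(ii) For each $\eta>0$, with probability at least $1-\delta-o(1)$, the set of modes visited by time $tN$ is $\mathcal C(t)$, and*
$$\|s^{-2}B_{\lfloor tN\rfloor}-\Theta(t)\|\le\eta,\qquad \max_i\Big|\frac{\#\{n\le tN:J_n=i\}}N-\int_0^tp(i\mid\mathcal C(u))\,du\Big|\le\eta .$$

Up to $\delta$, the distance to $\pi$ therefore follows the staircase $1-p(\mathcal C(t))$. For every level $\eta\in(\delta,\min_ip_i-\delta)$, it first falls below $\eta$ at time $(t_*+o(1))N$.

**Theorem 2.2.** *Let $m\ge2$. For each sampler below, started at a fixed point, there is $c>0$ such that $J_n=1$ for all $n\le e^{cD^2}$ with the stated probability.*

*(a) Any non-adaptive MTM sampler with fixed Gaussian random walk marginals, whatever the number of tries, their dependence and the weights: probability $1-o(1)$.*

*(b) The single-try RAM algorithm obtained by deleting the second candidate, with $n_0\ge n_*$ and $X_{n_0},A_{n_0}$ as in Theorem 2.1: probability at least $1-\delta-o(1)$.*

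*(c) Steps 1–3 with common random variable candidates, under any adaptation that keeps both covariances in a fixed compact set of positive definite matrices: probability $1-o(1)$.*

The divergence of the second covariance does not need a second mode.

**Theorem 2.3.** *Let $m=1$, $M\ge1$ and $\delta>0$. For $n_0$ large enough and $M$-admissible initial values, with probability at least $1-\delta$, the sequence $A_n$ stays in a compact set of positive definite matrices and*
$$n^{-2(1-a)/d}B_n\longrightarrow\big(\beta_1/(1-a)\big)^{2/d}\,\Omega .$$

**Corollary 2.1.** *Take any $n_0\ge1$ and any initial values, possibly with $A_{n_0}=B_{n_0}$. If $m=1$, the conclusion of Theorem 2.3 holds with positive probability. If $m\ge2$ and $t>t_*$, all modes are visited by time $tN$ with probability bounded away from zero as $D\to\infty$.*

**Example 2.1.** Consider two standard Gaussian modes in the plane at distance $D$. Polar coordinates give $\beta_1=(1-\alpha_*)\log2$, and $\Omega=I_2$. Whatever the weights,
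$$t_*N=\left(\frac{(1-a)^2}{4a(1-\alpha_*)\log 2}\cdot\frac{D^2}{\log D}\right)^{1/(1-a)}.$$

***Remark* 2.1.** Section 1.2 of the supplement treats a rarely selected proposal as badly initialized and, for another update rule, suggests shrinking it. Here that proposal makes all the crossings. By Corollary 2.1, the parameters of the unconstrained algorithm are never bounded in probability, even for a Gaussian target. Theorem 2.2(c) shows the cost of forcing them to be.

There is no conflict with the bound of Pozza and Zanella (2024), which compares samplers that use the same proposals. The gain here comes from the proposals that are learned.

***Remark* 2.2.** The dimension is fixed, and Theorem 2.1 concerns times of order $N$. We make no claim about independent candidates, importance weights or $K>2$. From arbitrary initial values we obtain a positive probability only.

## 3. Proofs

Fix $t_1>t$ and let $H=\lceil2t_1N\rceil$, or $H=\infty$ if $m=1$. All times lie in $[n_0,H]$. Let $\mathcal F_n$ be the history up to $(X_n,A_n,B_n)$, and put
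$$\xi_n=X_n-D\mu_{J_n},\quad v_n=v(B_n),\quad g_n=v_{n_0}+n^{1-a},\quad \ell=\log n,\quad \varepsilon_n=e^{-c\sqrt{\log n}} .$$

The constants $c,C>0$ may change from line to line. They depend on the model and on $M$, but not on $n$, $n_0$ or $D$. They depend on $t_1$ only where stated. We first take $n_0$ large, and then $D$ large in terms of $n_0$, $v_{n_0}$ and $t_1$. A term $O(\varepsilon_n)$ absorbs powers of $\ell$ and covers negative powers of $n$. Also, $\sum_{j\ge n}\varepsilon_j/j=O(\varepsilon_n)$.

### 3.1. Results on MTM transitions

Let $r(y)$ be the distance from $y$ to the nearest centre. For a small $\theta>0$, which we take below $\min_{i\ne j}|\mu_{ij}|/4$, the Hessian bounds give
$$ce^{-\Lambda r(y)^2/2}\le\pi(y)\le Ce^{-r(y)^2/(2\Lambda)},\tag{3.1}$$
$$\pi(D\mu_i+\xi)=p_if_i(\xi)\big(1+O(e^{-\theta D^2})\big),\qquad|\xi|\le\theta D.\tag{3.2}$$
If $m=1$, then (3.2) holds for all $\xi$ with no error. Given $Z$, the probability of moving to $y=x+z_k$ is
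$$\frac{\pi(y)}{\max\{\pi(y)+\pi(x+z_j),\ \pi(x)+\pi(y-z_j)\}}\le1\wedge\frac{\pi(y)}{\pi(x)}.\tag{3.3}$$

We call time $n$ *$R$-regular* if
$$|\xi_n|^2\le R\ell,\qquad R^{-1}I_d\preceq A_n,\hat B_n\preceq RI_d,\qquad R^{-1}\le v_n/g_n\le R .$$
In this subsection $n$ is $R$-regular, with $X_n=x$, $J_n=i$ and $\xi_n=\xi$. Probabilities are conditional on $\mathcal F_n$, and constants may depend on $R$.

**Lemma 3.1.** *(a) With probability $1-O(\varepsilon_n)$, we have $k_n=1$, $|Z|^2\le\ell$ and*
$$\alpha_n=1\wedge\frac{f_i(\xi+z_1)}{f_i(\xi)}+O(\varepsilon_n).$$

*(b) We have $\mathbb P(k_n=2)\le C\ell^{d/2}/v_n$. Uniformly over measurable $\psi$ with $|\psi|\le1$,*
$$\mathbb E\big[\mathbb I(k_n=2)(\alpha_n-\alpha_*)\psi(z_2)\big]=\frac\kappa{v_n}\Big\{\int\psi(z)\bar w_i(\xi,z)\,dz+O(\varepsilon_n)\Big\}.$$

**Proof.** (a) Since $\|S(A_n)S(B_n)^{-1}\|\le1/2$, both $z_2$ and $z_1-z_2$ have densities bounded by $C/v_n\le Cn^{a-1}$. Fix a large $R'$. With probability $1-O(\varepsilon_n)$, we have $|Z|^2\le\ell$, and $r^2\ge R'\ell$ at both $x+z_2$ and $x+z_1-z_2$. By (3.1), the density at these two points is then at most $n^{-1}\min\{\pi(x),\pi(x+z_1)\}$. The claim follows from (1.1) and (3.2).

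(b) We integrate over $z=z_2$, which determines $Z$ and $z_1$. Write $r=r(x+z)$. As $|z_1|\le C|Z|$, the selection probability is at most
$$1\wedge\exp\{C\ell+C|Z|^2-r^2/(2\Lambda)\}.$$
It remains bounded by any small positive power of this expression. Its product with $\varphi_{B_n}(z)=\varphi_{I_d}(0)v_n^{-1}e^{-|Z|^2/2}$ is therefore at most
$$Cv_n^{-1}e^{-|Z|^2/4}\big(1\wedge e^{C\ell-cr^2}\big).$$
Integrating gives the first claim. It also shows that $\{r^2\ge R'\ell\}$ contributes $O(1/(nv_n))$ when $R'$ is large.

If $x+z$ is within $\sqrt{R'\ell}$ of another centre, then $|Z|^2\ge cD^2/\|B_n\|\ge c(t_1)\log D$. For large $D$ this gives $e^{-|Z|^2/4}\le e^{-\sqrt{\log H}}$. Such points contribute $O(\varepsilon_n/v_n)$.

There remains the region $|\xi+z|^2<R'\ell$, on which $|Z|+|z_1|\le C\sqrt\ell\,n^{-(1-a)/d}$. The gradient of $U_i$ is $O(\sqrt\ell)$ at the points involved. By (3.2),
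$$\pi(x+z_1)=\pi(x)(1+O(\varepsilon_n)),\qquad \pi(x+z-z_1)=\pi(x+z)(1+O(\varepsilon_n)).$$
Up to factors $1+O(\varepsilon_n)$, the acceptance probability is thus $1$, the selection probability is $\bar w_i(\xi,z)$, and the density of $z$ is $\varphi_{I_d}(0)/v_n$. Finally, the integral of $\bar w_i(\xi,\cdot)$ outside this region is $O(1/n)$. □

The next lemma uses a negative power of the target as a drift function, following Roberts and Tweedie (1996).

**Lemma 3.2.** *For $V=\pi^{-1/20}$, we have $\mathbb EV(X_{n+1})\le0.9\,V(x)+C$.*

**Proof.** For $u\ge0$ and $\eta\in(0,1)$, convexity gives $e^{-u}(e^{\eta u}-1)\le\eta$. Hence (3.3) implies
$$\mathbb E\big[\big(\{\pi(x)/\pi(X_{n+1})\}^{\eta}-1\big)^+\big]\le2\eta .\tag{3.4}$$
This settles the case of bounded $|\xi|$.

Next, $U_i(\xi+z_1)-U_i(\xi)\le\nabla U_i(\xi)^\top z_1+\Lambda|z_1|^2/2$ and $|\nabla U_i(\xi)|\ge|\xi|/\Lambda$. When $|\xi|$ exceeds a constant, this difference is below $-21$ with probability at least $0.4$. By Lemma 3.1(a) and (3.2), $V$ then decreases by a factor $e$ with probability at least $1/3$. Therefore
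$$\mathbb EV(X_{n+1})/V(x)\le1.1-(1-e^{-1})/3<0.9 .\qquad\square$$

**Lemma 3.3.** *If $\ell^2/2\le T\le2\ell^2$, the law of $(J_{n+T},\xi_{n+T})$ is within $O(\varepsilon_n)$ of $\delta_i\otimes f_i$ in total variation.*

**Proof.** Let $P$ be the random walk Metropolis transition for $f_i$ with covariance $A_n$. The preceding proof gives $PV_i\le0.9V_i+C$ for $V_i=f_i^{-1/20}$. Every sublevel set of $V_i$ satisfies a one-step minorization, uniformly in $A_n$.

By Harris' theorem (Hairer and Mattingly, 2011), these two conditions imply $\|P^T(\cdot\mid\xi)-f_i\|_{\mathrm{TV}}\le Ce^{-cT}V_i(\xi)$, with constants depending only on those in the conditions. Since $V_i(\xi)\le n^C$, this bound is $O(\varepsilon_n)$. The drift inequality also shows that, for a large $R'$, the $P$-chain stays in $\{|\cdot|^2\le R'\ell\}$ for $T$ steps with probability $1-O(1/n)$.

We couple $\xi_{n+j}$ with this chain step by step, as in Roberts and Rosenthal (2007). Over $T$ steps the covariances change by factors $1+O(T\gamma_n)$. While the chains agree and remain in the ball, the current time is therefore regular with a larger constant. By Lemma 3.1(a) and Proposition 3.5 of the supplement, each step fails with probability $O(\varepsilon_n+T\gamma_n)$. Summing over the $T$ steps completes the proof. □

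For $j\ne i$, define
$$\Gamma_{ij}(\xi)=\int1\wedge\frac{p_jf_j(\zeta)}{p_if_i(\xi)}\,d\zeta,\qquad r_{ij}(B)=\varphi_B(D\mu_{ij})\int f_i\,\Gamma_{ij}.$$
These rates satisfy $p_ir_{ij}=p_jr_{ji}$ and do not involve $A$.

**Lemma 3.4.** *Fix $t_0>0$, let constants depend on $t_0$ and $t_1$, and suppose $n\ge t_0N$. For $j\ne i$, we have $\mathbb P(J_{n+1}=j)\le C\ell^{d/2}\varphi_{B_n}(D\mu_{ij})$. If $|\xi|^2\le\sqrt\ell$, then*
$$\mathbb P(J_{n+1}=j)=\varphi_{B_n}(D\mu_{ij})\{\Gamma_{ij}(\xi)+O(\varepsilon_n)\}.$$

**Proof.** The eigenvalues of $B_n$ are of order $s^2$ and $\ell\asymp\log D$, so $\varphi_{B_n}(D\mu_{ij})\ge n^{-C}$. By (3.1) and (3.3), moves to $\{r^2>R'\ell\}$ have probability at most $n^{-C-1}$ for a large $R'$. A change of label through the first candidate has probability at most $e^{-cD^2}$.

It remains to consider $y=x+z_2=D\mu_j+\zeta$ with $|\zeta|^2\le R'\ell$. There,
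$$\varphi_{B_n}(z_2)=\varphi_{B_n}(D\mu_{ij})\big(1+O(\ell^{3/2}/D)\big),$$
which proves the upper bound.

Suppose now that $|\xi|^2\le\sqrt\ell$, so that $\pi(x)\ge e^{-C\sqrt\ell}$. By (3.3), the region $|\zeta|^2>\ell^{3/4}$ contributes $O(\varepsilon_n)$ inside the braces. It contributes as little to $\Gamma_{ij}(\xi)$. For the other values of $\zeta$, we have $|z_1|^2\asymp|Z|^2\asymp\ell$, so $\pi(x+z_1)$ and $\pi(y-z_1)$ are $O(n^{-c})$. The left side of (3.3) then equals its right side up to a factor $1+O(\varepsilon_n)$, and (3.2) finishes the proof. □

### 3.2. Results on RAM updates

We write $d\Phi_\Sigma[\cdot]$ for the derivative of $\Phi$ at $\Sigma$. Let $o_i(z)=\int f_i(\xi)\wedge f_i(\xi+z)\,d\xi$. In mode $i$, the averaged update of the first covariance is
$$h_i(A)=\mathbb E\Big[(o_i(z)-\alpha_*)\frac{zz^\top}{z^\top A^{-1}z}\Big],\qquad z\sim\mathcal N_d(0,A).$$
Since the chain changes modes, we need Lyapunov functions that work for every $i$ at once.

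**Lemma 3.5.** *There is a smooth function $W$ on the positive definite matrices, with compact sublevel sets, such that $dW_A[h_i(A)]\le-c$ for all $i$ and all $A$ outside a compact set.*

**Proof.** For $c_W>0$ to be chosen, let
$$W(A)=\log\operatorname{tr}A^{-1}+\tfrac1d\log\det A+c_W\log\big(\operatorname{tr}A+1/\operatorname{tr}A\big).$$
The sum of the first two terms is nonnegative and controls the condition number. The last term controls the trace. Hence sublevel sets are compact.

Let $(\lambda_j,e_j)$ be the eigenpairs of $A$, and put $u=Z/|Z|$ and $O=o_i(A^{1/2}Z)$. Differentiation gives $dW_A[h_i(A)]=\Delta_1+c_W\Delta_2$, where
$$\Delta_1=-\sum_j\frac{\lambda_j^{-1}}{\operatorname{tr}A^{-1}}\operatorname{Cov}\big(O,(e_j^\top u)^2\big),\qquad \Delta_2=\frac{(\operatorname{tr}A)^2-1}{(\operatorname{tr}A)^2+1}\Big(\frac{\mathbb E[O\,u^\top Au]}{\operatorname{tr}A}-\frac{\alpha_*}d\Big).$$
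The function $o_i$ is continuous and even, equals $1$ at $0$, and vanishes at infinity. It is log-concave, as a marginal of a log-concave function (Prékopa, 1973). It is therefore nonincreasing along rays.

As $A\to0$, we have $(\Delta_1,\Delta_2)\to(0,-(1-\alpha_*)/d)$. As $\|A\|\to\infty$, we have $(\Delta_1,\Delta_2)\to(0,-\alpha_*/d)$. Thus $\Delta_2\le-c$ when $\operatorname{tr}A$ lies outside some compact interval $\mathcal I\subset(0,\infty)$. Moreover, $|\Delta_2|\le1$ everywhere.

Now let $A\ne0$ be singular, and let $e$ be a unit vector in its kernel. Let $Z'$ be the projection of $Z$ orthogonally to $e$. Then $O$ is a function of $Z'$, and $\mathbb E[O\mid|Z'|]$ is a nonincreasing, nonconstant function of $|Z'|$. Also, $\mathbb E[(e^\top u)^2\mid Z']$ is a strictly decreasing function of $|Z'|$. Hence $\operatorname{Cov}(O,(e^\top u)^2)>0$. By compactness, this covariance is at least some $c_0>0$ for all $i$ and all such pairs $(A,e)$ with $\operatorname{tr}A\in\mathcal I$. Take $c_W=c_0/2$, or $c_W=1$ if $d=1$.

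A sequence leaving every compact set has a subsequence tending to $0$, to infinity, or to a nonzero singular matrix. In the last case, the weights in $\Delta_1$ concentrate on eigenvectors that approach the kernel of the limit. In all three cases, $\limsup(\Delta_1+c_W\Delta_2)<0$. □

The next proof uses the geodesic convexity of Tyler's criterion (Auderset, Mazza and Ruh, 2005). Let $\rho(B)=\frac12\|\log\hat B\|_F^2$.

**Lemma 3.6.** *For every $i$, we have $d(\log v)_B[F_i(B)]=\beta_i/v(B)$, and $d\rho_B[F_i(B)]<0$ when $\rho(B)$ is large. The matrix $\Omega$ exists and is unique. With $\rho_\Omega(B)=\rho(\Omega^{-1/2}B\Omega^{-1/2})$, we have $d(\rho_\Omega)_B[F_1(B)]<0$ unless $\hat B=\Omega$.*

**Proof.** Note that $0<b_i(z)\le Ce^{-c|z|^2}$. The first identity follows from $d(\log v)_B[F]=\frac12\operatorname{tr}(B^{-1}F)$.

Use coordinates in an eigenbasis of $\hat B$, with eigenvalues $e^{l_j}$, so that $\sum_j l_j=0$. The function $\chi_z(u)=\log\sum_je^{-ul_j}z_j^2$ is convex. Since $d\rho_B[F]=\operatorname{tr}(\log\hat B\cdot B^{-1}F)$,
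$$-\frac{v(B)}\kappa d\rho_B[F_i(B)]=\int b_i\,\chi_z'(1)\,dz\ \ge\ \int b_i\,\{\chi_z(1)-\chi_z(0)\}\,dz=:\Psi_i(\hat B).$$
If $l_j$ is the smallest exponent, then $\chi_z(1)-\chi_z(0)\ge-l_j+\log(z_j^2/|z|^2)$. Hence $\Psi_i(\hat B)\ge c\sqrt{\rho(B)}-C$, which proves the second claim.

This bound also shows that $\Psi_1(\hat B)=\int b_1\log(z^\top\hat B^{-1}z/|z|^2)\,dz$ has a minimizer $\Omega$. The Lagrange condition says that $F_1(\Omega)$ is proportional to $\Omega$.

Change variables linearly so that $\Omega=I_d$. Then $\int b_1\chi'_z(0)\,dz$ is a multiple of $\sum_jl_j=0$. If $\hat B\ne I_d$, the function $\chi_z$ is strictly convex for almost every $z$, so $\int b_1\chi_z'(1)\,dz>0$. This proves the last claim. Uniqueness follows because $\rho_\Omega$ is invariant under scaling. □

### 3.3. Results on the aMTM algorithm

#### 3.3.1. Stability and growth

We use the averaging method of stochastic approximation (Benveniste, Métivier and Priouret, 1990), with one parameter tending to infinity. Put $y_n=\log(v_n/g_n)$.

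Choose $W_0$, $\rho_0$ and $y_0$ exceeding $W(A_{n_0})$, $\rho(B_{n_0})$ and $|y_{n_0}|$ for all admissible initial values. Take them so large that the negative drifts of Lemmas 3.5 and 3.6 hold on $\{W\ge W_0\}$ and $\{\rho\ge\rho_0\}$, and that $|\log(\beta_i/(1-a))|<y_0$ for all $i$. Let $\tau$ be the minimum of $H$ and the first time at which one of the following fails:
$$|\xi_n|^2\le120\Lambda\log n,\qquad W(A_n)\le W_0+2,\qquad\rho(B_n)\le\rho_0+2,\qquad|y_n|\le y_0+2.\tag{3.5}$$
All times before $\tau$ are $R$-regular for a fixed $R$. Write $\vartheta_n=(A_n,\hat B_n)$ and $L_n=\lceil n^{a/2}\rceil$. We call $[n,n+L_n)$ a *window*.

**Lemma 3.7.** *Suppose that $G_i(\xi,\vartheta)$ and its Lipschitz constant in $\vartheta$ are $O((1+|\xi|)^d)$, uniformly over compact sets of $\vartheta$. Let $\bar G_i(\vartheta)=\int G_i(\xi,\vartheta)f_i(\xi)\,d\xi$. With probability $1-O(\varepsilon_{n_0})$, for all $n$ with $n+L_n\le\tau$,*
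$$\Big|\sum_{j=n}^{n+L_n-1}\{G_{J_j}(\xi_j,\vartheta_j)-\bar G_{J_j}(\vartheta_j)\}\Big|\le C\varepsilon_nL_n .$$

**Proof.** Fix a window in $[n_0,H]$ and let $T=\lceil\ell^2\rceil$. The first $T$ terms are negligible. For the others, set
$$Y_j=\mathbb I(\tau>j-T)\big\{G_{J_j}(\xi_j,\vartheta_{j-T})\,\mathbb I(|\xi_j|^2\le120\Lambda\log j)-\bar G_{J_j}(\vartheta_{j-T})\big\}.$$
If $j<\tau$, this differs from the $j$-th term by $O(\varepsilon_n)$. We have $|Y_j|\le C\ell^{d/2}$, and Lemma 3.3 gives $\mathbb E[Y_j\mid\mathcal F_{j-T}]=O(\varepsilon_n)$.

Along each residue class modulo $T$, the centred variables are martingale differences. By Azuma's inequality, their total exceeds $n^{-a/8}L_n$ in absolute value with probability at most $2T\exp(-cn^{a/4}\ell^{-d-2})$. We conclude by summing over $n\ge n_0$. □

Let $\mathcal T$ consist of $\log v$, $\rho$, $\rho_\Omega$ and the functions $B\mapsto\log(e^\top Be)$, where $e$ is a standard basis vector or a sum of two of them. These last functions determine $B$.

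**Proposition 3.1.** *There is an event $E$ of probability $1-O(\varepsilon_{n_0})$ on which $\tau=H$ and, for all $\Phi\in\mathcal T$ and all finite $n_0\le n_1\le n_2\le\tau$,*
$$\Phi(B_{n_2})-\Phi(B_{n_1})=\sum_{n=n_1}^{n_2-1}\gamma_n\,d\Phi_{B_n}[F_{J_n}(B_n)]+O(\varepsilon_{n_1}).\tag{3.6}$$

**Proof.** We first prove (3.6). Scaling $B$ changes each $\Phi\in\mathcal T$ only by an additive constant. For $n<\tau$, Taylor's formula therefore gives
$$\Phi(B_{n+1})-\Phi(B_n)=\gamma_n\mathbb I(k_n=2)\{(\alpha_n-\alpha_*)\psi_{\hat B_n}(z_2)+O(\gamma_n)\},$$
where $\psi_{\hat B}(z)=d\Phi_{\hat B}[zz^\top/z^\top\hat B^{-1}z]$ is bounded and Lipschitz in $\hat B$.

By Lemma 3.1(b), this increment has conditional variance at most $C\gamma_n^2\ell^{d/2}/v_n\le C\ell^{d/2}n^{-1-a}$. By Doob's inequality, the stopped martingale part moves by more than $u^{-a/8}$ after time $u$ with probability $O(u^{-a/4})$. A union bound over $u=2^kn_0$ makes its contribution $O(\varepsilon_{n_1})$.

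The conditional mean is $(\gamma_n/v_n)\{G_{J_n}(\xi_n,\vartheta_n)+O(\varepsilon_n)\}$, where
$$G_i(\xi,\vartheta)=\kappa\int\psi_{\hat B}(z)\bar w_i(\xi,z)\,dz,\qquad\bar G_i(\vartheta)=v(B)\,d\Phi_B[F_i(B)].$$
Lemma 3.7 applies because $\int\bar w_i(\xi,z)\,dz\le C(1+|\xi|)^d$. The weight $\gamma_n/v_n$ is at most $C/n$ and varies by a factor $1+O(n^{-a/2})$ over a window. We cut $[n_1,n_2)$ into successive windows and one remainder. Replacing $G$ by $\bar G$ then costs $O(\varepsilon_{n_1}+\sum_{n\ge n_1}\varepsilon_n/n)$. This proves (3.6).

We now rule out each failure in (3.5).

*Position.* Lemma 3.2 gives $\mathbb E[V(X_{n+1});\tau>n]\le C$. Since $V\ge ce^{r^2/(40\Lambda)}$, the first condition fails at $\tau=n+1$ with probability $O(n^{-3})$.

*First covariance.* The increments of $W(A_n)$ are $O(\gamma_n)$. By Lemma 3.1(a), their conditional means are $\gamma_n\{G_{J_n}(\xi_n,\vartheta_n)+O(\varepsilon_n)\}$, now with
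$$G_i(\xi,\vartheta)=\int\Big(1\wedge\frac{f_i(\xi+z)}{f_i(\xi)}-\alpha_*\Big)\,dW_A\Big[\frac{zz^\top}{z^\top A^{-1}z}\Big]\varphi_A(z)\,dz .$$
This function is bounded and Lipschitz in $A$. Apply Lemma 3.7, and Azuma's inequality for the martingale part. With probability $1-O(\varepsilon_{n_0})$, the change of $W$ over each window before $\tau$ is
$$\sum_j\gamma_j\{dW_{A_j}[h_{J_j}(A_j)]+O(\varepsilon_n)\}.$$
Within a window $W$ varies by less than $1/2$. By Lemma 3.5, it decreases over any window that starts above $W_0+1/2$. Induction over successive windows gives $W\le W_0+3/2$ up to time $\tau$.

*Second covariance.* Suppose that $\rho(B_\tau)>\rho_0+2$. Apply (3.6) from the time following the last visit to $\{\rho\le\rho_0\}$. Every drift term is negative, so $\rho(B_\tau)\le\rho_0+O(\varepsilon_{n_0})$, a contradiction.

Finally, $\log(g_{n+1}/g_n)=(1-a)\gamma_n/g_n+O(n^{-2})$. Taking $\Phi=\log v$ in (3.6) gives
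$$y_{n_2}-y_{n_1}=\sum_{n=n_1}^{n_2-1}\frac{\gamma_n}{g_n}\big\{\beta_{J_n}e^{-y_n}-(1-a)\big\}+O(\varepsilon_{n_1}).\tag{3.7}$$
The drift is negative above $y_0$ and positive below $-y_0$, so the same argument applies. □

**Proposition 3.2.** *For each $\eta>0$ there is $n_\eta$, which may depend on $n_0$ and $v_{n_0}$ but not on $D$, with the following property. On $E$, if $n_\eta\le n\le H$ and the label has not changed before $n$, then*
$$\big\|n^{-2(1-a)/d}B_n-(\beta_1/(1-a))^{2/d}\Omega\big\|\le\eta .$$

**Proof.** Both $\rho_\Omega(B_n)$ and $|y_n-\log(\beta_1/(1-a))|$ are bounded, have increments $O(\gamma_n)$, and satisfy (3.6) or (3.7). Also, $\gamma_n/g_n\sim1/n$.

Fix $\eta'>0$. While either quantity exceeds $\eta'$, its drift is at most $-c(\eta')/n$ for large $n$, by Lemma 3.6 and (3.7). The accumulated error after time $n_1$ is $O(\varepsilon_{n_1})$, whereas $\sum1/n$ diverges. Starting from a large $n_1$, each quantity thus falls below $\eta'$ by a deterministic time. The last-visit argument above keeps it below $2\eta'$ afterwards. Since $g_n\sim n^{1-a}$, the result follows. □

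Taking $m=1$ in Propositions 3.1 and 3.2 proves Theorem 2.3.

#### 3.3.2. Transitions between modes

From here to the end of the proof of Theorem 2.1, fix $t_0\in(0,t)$. Constants may depend on $t_0$ and $t_1$, except those in the bound on $\mathbb P(E^c)$. Let
$$w=\lfloor Ne^{-\sqrt{\log N}}\rfloor,\qquad T=\lceil\log^2N\rceil .$$
Let $Q_n$ be the $m\times m$ generator with off-diagonal entries $r_{ij}(B_n)$.

The rates have different polynomial orders, and the fast pairs are used too often for a step-by-step coupling. We use reversibility instead.

**Proposition 3.3.** *For $t_0N\le n\le t_1N$, on $\{\tau>n\}$,*
$$\big\|\mathbb P(J_{n+w}\in\cdot\mid\mathcal F_n)-(I_m+Q_n)^w(J_n,\cdot)\big\|_{\mathrm{TV}}\le C\varepsilon_N+2\,\mathbb P(\tau\le n+w\mid\mathcal F_n).$$

**Proof.** Condition on $\mathcal F_n$, and write $Q=Q_n$ and $r_{ik}=r_{ik}(B_n)\le CN^{a-1}$. Let $\sigma$ be the first $j\ge n$ such that $j=\tau$ or $\|B_j-B_n\|>s^2e^{-\sqrt{\log N}/2}$.

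By Lemma 3.1(b), each increment of $B$ before $\tau$ has expected norm at most $Cs^2\ell^{d/2}/N$. Markov's inequality gives
$$\mathbb P(\sigma\le n+w)\le\mathbb P(\tau\le n+w)+O(\varepsilon_N).$$
Before $\sigma$, we have $r_{ik}(B_j)=r_{ik}(1+O(\varepsilon_N))$.

For $k\ne i$, define $e_j(i,k)$ by
$$\mathbb P(\sigma>j,J_j=i,J_{j+1}=k)=r_{ik}\{\mathbb P(\sigma>j,J_j=i)+e_j(i,k)\}.$$
Lemma 3.4 gives $|e_j(i,k)|\le C\ell^{d/2}$. For $j\ge n+T$, we apply that lemma, replace $\{\sigma>j\}$ by $\{\sigma>j-T\}$, and use Lemma 3.3 at time $j-T$. The set $\{|\xi|^2>\sqrt{\log j}\}$ has $f_i$-mass $O(\varepsilon_N)$. Hence
$$|e_j(i,k)|\le C\varepsilon_N+C\ell^{d/2}\,\mathbb P(j-T<\sigma\le j).\tag{3.8}$$

Let $0\le\phi\le1$ be a function of the label, and put $\phi_j=(I_m+Q)^{n+w-j}\phi$. Telescoping $\mathbb E[\phi_j(J_j);\sigma>j]$ gives
$$|\mathbb E\phi(J_{n+w})-\phi_n(J_n)|\le2\mathbb P(\sigma\le n+w)+\sum_{j=n}^{n+w-1}\sum_{i\ne k}|e_j(i,k)|\,r_{ik}|\phi_{j+1}(k)-\phi_{j+1}(i)| .$$
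The first $T$ values of $j$ and the second term of (3.8) contribute at most $CT\ell^{d/2}N^{a-1}=O(\varepsilon_N)$.

For the remaining term, consider any function $u$ with $u(i)>u(k)$. Sum $p_lQu(l)$ over the set $\{l:u(l)\ge u(i)\}$. By reversibility the terms internal to this set cancel, and those leaving it all have the same sign. Thus
$$p_ir_{ik}|u(k)-u(i)|\le\|Qu\|_{L^1(p)}.$$
The matrix $I_m+Q$ is self-adjoint in $L^2(p)$ with spectrum in $[0,1]$. Therefore $\|Q\phi_{j+1}\|_{L^2(p)}\le1/(n+w-j)$. The first term of (3.8) thus contributes $O(\varepsilon_N\log w)=O(\varepsilon_N)$. □

Since $s^d=N^{1-a}$ and $N^a=D^{q_*/2+o(1)}$, we have, uniformly over $t_0N\le n<\tau$,
$$N\,r_{ij}(B_n)=D^{\{q_*-q_{ij}(B_n/s^2)\}/2+o(1)}.\tag{3.9}$$
The same holds with $w$ in place of the factor $N$.

Call $n$ *$\eta$-stable* if $n<\tau$ and the component of $J_n$ is the same in the two graphs $\{q_{ij}(B_n/s^2)\le q_*\pm\eta\}$. Denote this component by $\mathcal C_n$. By (3.9), the rates out of $\mathcal C_n$ are $o(1/w)$, while $\mathcal C_n$ is connected by rates at least $D^{\eta/3}/w$. The chain restricted to $\mathcal C_n$ thus has spectral gap at least $cD^{\eta/3}/w$. Uniformly over $\eta$-stable times,
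$$\|(I_m+Q_n)^w(J_n,\cdot)-p(\cdot\mid\mathcal C_n)\|_{\mathrm{TV}}\longrightarrow0 .\tag{3.10}$$

#### 3.3.3. Convergence to the limiting dynamics

**Proof of Theorem 2.1.** Put $\Theta_D(u)=s^{-2}B_{\lfloor uN\rfloor}$.

*Initial phase.* For $n\le t_0N$ and $n<\tau$, we have $\|B_n\|\le Ct_0^{2(1-a)/d}s^2$. A change of label then requires $|Z|^2\ge ct_0^{-2(1-a)/d}\log D$. These two constants do not depend on $t_0$. Take $t_0$ so small that this event has probability at most $N^{-2}$ and that (1.2) holds on $(0,t_0]$.

On $E$, outside an event of probability $o(1)$, the label is then $1$ up to time $t_0N$. Proposition 3.2 gives $\Theta_D(t_0)\to\Theta(t_0)$ there.

*Two properties of the labels.* Fix $\eta>0$. Lemma 3.4 and (3.9) give the first property.

**(P1)** With probability $1-o(1)$, no transition from $i$ to $j$ occurs at a time $n\in[t_0N,\tau)$ with $q_{ij}(B_n/s^2)\ge q_*+\eta$.

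For the second, fix $i$ and let
$$Y_n=\mathbb I(n\text{ is }\eta\text{-stable})\{\mathbb I(J_{n+w}=i)-p(i\mid\mathcal C_n)\}.$$
Proposition 3.3 and (3.10) give $\mathbb E|\mathbb E[Y_n\mid\mathcal F_n]|\le o(1)+2\mathbb P(n<\tau\le n+w)$. These last probabilities sum to at most $w=o(N)$. The variables $Y_n-\mathbb E[Y_n\mid\mathcal F_n]$ are bounded, and orthogonal at lags of at least $w$. We deduce the following.

**(P2)** For each $u\in[t_0,t_1]$, $N^{-1}\sum_{t_0N\le n\le uN}Y_n\to0$ in probability.

A diagonal argument now provides events $E_D\subset E$ with $\mathbb P(E\setminus E_D)\to0$. On them the label is $1$ up to $t_0N$. For each rational $\eta$ and $u$, the property in (P1) holds on them for large $D$, and the convergence in (P2) is uniform.

*Identification of the limit.* Choose any sequence of outcomes in $E_D$, with $D\to\infty$. Since $F_i(s^2\Theta)=s^{2-d}F_i(\Theta)$, equation (3.6) becomes
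$$\Phi(\Theta_D(u_2))-\Phi(\Theta_D(u_1))=\int_{u_1}^{u_2}u^{-a}\,d\Phi_{\Theta_D(u)}\big[F_{J_{\lfloor uN\rfloor}}(\Theta_D(u))\big]\,du+o(1),$$
uniformly on $[t_0,t_1]$. The paths lie in a compact set and are asymptotically Lipschitz. Along a subsequence, $\Theta_D\to\Theta^*$ uniformly and $\mathbb I(J_{\lfloor uN\rfloor}=i)\to\nu_i(u)$ weakly in $L^2[t_0,t_1]$. The limits satisfy
$$(\Theta^*)'(u)=u^{-a}\sum_i\nu_i(u)F_i(\Theta^*(u))\quad\text{a.e.},\qquad\Theta^*(t_0)=\Theta(t_0).$$
Each $q_{ij}(\Theta^*)$ with $i\ne j$ is strictly decreasing, so it equals $q_*$ at most once.

Let $u\in(t_0,t_1)$ be none of these finitely many crossing times, and let $\eta$ be small. By monotonicity and (P1), no pair with $q_{ij}(\Theta^*(u))>q_*$ is used until after a neighbourhood of $u$. For $n/N$ in that neighbourhood and $D$ large, time $n$ is therefore $\eta$-stable with $\mathcal C_n=\mathcal C(\Theta^*(u))$.

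By (P2), $\nu_i=p(i\mid\mathcal C(\Theta^*))$ almost everywhere. Hence $\Theta^*$ solves (1.3) and equals $\Theta$. As the outcomes were arbitrary, convergence is uniform on $E_D$.

This proves the two inequalities in (ii). They show that every mode of $\mathcal C(t)$ is visited by time $tN$, and (P1) shows that no other mode is.

*Total variation.* Let $n=\lfloor tN\rfloor-w-T$. Since $\mathcal C(\cdot)$ does not jump at $t$, mode $1$ has component $\mathcal C(t)$ in both graphs $\{q_{ij}(\Theta(t))<q_*\}$ and $\{q_{ij}(\Theta(t))\le q_*\}$. For small $\eta$ and large $D$, time $n$ is thus $\eta$-stable on $E_D$, with $\mathcal C_n=\mathcal C(t)$.

Apply Proposition 3.3 and (3.10) at time $n$, and then Lemma 3.3 at time $n+w$. This yields
$$\|\mathrm{Law}(X_{\lfloor tN\rfloor})-\pi_{\mathcal C(t)}\|_{\mathrm{TV}}\le4\mathbb P(E^c)+o(1).$$
The bound $\mathbb P(E^c)=O(\varepsilon_{n_0})$ does not depend on $t$. Choosing $n_*$ large completes the proof. □

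#### 3.3.4. Arbitrary initial values

**Proof of Corollary 2.1.** Fix a large $n_1$ and a small $h>0$. Consider the event that, at every time $n<n_1$, the second candidate is selected, $|z_2|\le h$, and $z_2$ makes an angle at most $h$ with an eigenvector for the smallest eigenvalue of $B_n$. Its probability is bounded below uniformly in large $D$.

On this event $A_n$ does not change. If $h$ is small in terms of $n_1$, then $X_n$ moves by at most $1$ in total and $\alpha_n\ge(1+\alpha_*)/2$. Each step multiplies $\det B_n$ by $1+\gamma_n(\alpha_n-\alpha_*)$. Hence $v_{n_1}\ge c\exp(cn_1^{1-a})\ge n_1^{1-a}$.

An update exactly along the eigenvector would multiply the smallest eigenvalue by a number in $[1,2]$. It could not raise the condition number above the larger of $2$ and its current value. For small $h$, the condition number at time $n_1$ is therefore at most three times its initial value.

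The state at time $n_1$ is thus $M$-admissible, with $M$ independent of $n_1$ and $D$, and $v_{n_1}$ is bounded in $D$. Take $n_1\ge n_*$ and apply Theorem 2.3 or Theorem 2.1(ii) with $\delta=1/2$. □

### 3.4. Results on the slower samplers

**Proof of Theorem 2.2.** Let $\mathcal S=\{\theta D/2\le|x|\le\theta D\}$. To change its label, a chain must visit $\mathcal S$ or take a step longer than $\theta D/2$. With bounded covariances, such a step has probability at most $Ce^{-cD^2}$ per iteration. It suffices to control the covariances and the visits to $\mathcal S$.

(a) The MTM acceptance probability implies that accepted moves from $x$ have density at most $\sum_kq^{(k)}(y\mid x)\,\pi(y)/\pi(x)$, where $q^{(k)}$ are the Gaussian marginals. At the initial point $x_0$, this is at most $C\pi(y)$. By invariance of $\pi$ and induction, the law after $n$ steps is dominated by $\delta_{x_0}+Cn\pi$. Since $\pi(\mathcal S)\le e^{-cD^2}$, the chain visits $\mathcal S$ within $n$ steps with probability at most $Cn^2e^{-cD^2}$.

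(b) Without the second candidate, the horizon enters Lemmas 3.1(a), 3.2, 3.3 and 3.7 only through (3.2), which is used for $|\xi|^2\le C\log n$. We may therefore take $H=\lfloor e^{cD^2}\rfloor$ with $c$ small. The parts of Proposition 3.1 on the position and the first covariance apply unchanged. With probability $1-O(\varepsilon_{n_0})$, the covariance stays bounded and $|\xi_n|^2\le120\Lambda\log n<(\theta D/2)^2$ before $H$.

(c) Let $|x|\le\theta D/2$ be large and put $g=\nabla U_1(x)$. The vectors $S(A)^\top g$ and $S(B)^\top g$ are not negatively proportional. For Cholesky factors, their last nonzero coordinates have the same sign. For symmetric roots, both have a positive inner product with $g$. By compactness, the event
$$\{|Z|\le1,\ g^\top z_1\le-c|g|,\ g^\top z_2\le-c|g|\}$$
has probability at least some $c_1>0$, uniformly in $A$, $B$ and $g$.

On this event, Taylor's formula and (3.2) give, for both $k$,
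$$\pi(x+z_k)\ge e^{c|g|-C}\max\{\pi(x),\pi(x+z_k-z_j)\}.$$
The selected candidate is then accepted. Take $\eta=c_1/4$ in (3.4). For $|x|$ above a constant, the expected value of $\pi^{-\eta}$ is multiplied by at most $1+2\eta-c_1(1-e^{-1})<1$. For bounded $x$, it increases by at most a constant.

Stop the chain when it first reaches $\{|x|\ge\theta D/2\}$. After $n$ steps, the expectation of $\pi^{-\eta}$ is at most $C(1+n)$. Since $\pi^{-\eta}\ge e^{cD^2}$ on $\mathcal S$, Markov's inequality completes the proof. □
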